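\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\R}{\mathbb R}
\newcommand{\Sn}{\mathfrak S_n}

\begin{document}

\title{A Pseudo-Polynomial Lower Bound on Max-Product Belief Propagation with Worst-Case Initialization for Integral Reformulations of the Assignment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Park and Shin gave three conditions under which max-product belief propagation (BP) solves a linear program (LP) from arbitrary initial messages, and proposed them as a guide for reformulating problems. Their iteration bound is pseudo-polynomial. We show that, for the $n\times n$ assignment problem, no reformulation in a broad class removes this dependence on the weights. The class consists of the integral LPs that satisfy their conditions and whose feasible $0/1$ points are sent onto the perfect matchings by an affine map with small integer coefficients. These LPs may have $2^{\delta\sqrt n}$ variables, counting factors of any size, and other factors on up to $\delta n^{1/4}$ variables, for a constant $\delta>0$. For each of them there are integer costs of magnitude $O(W)$ and bounded initial messages for which BP needs $W/\mathrm{poly}(n)$ iterations, however ties are broken by small noise. Earlier lower bounds concern the standard graphical model. Our main tool is a property of the Birkhoff polytope: an integer identity of low complexity that holds on its edges also holds on all pairs of some family of $2^{\Omega(\sqrt n)}$ vertices.
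\end{abstract}

\section{Introduction}

Max-product belief propagation (BP) looks for a most likely assignment of a graphical model (GM) by passing local messages. When the GM has cycles, exact guarantees are known mainly for problems with a tight linear programming (LP) relaxation. These include matching \cite{bss,smw,bbcz}, shortest path \cite{rt}, network flow \cite{gsw}, and some packing and covering problems \cite{eh}. Park and Shin \cite{ps} found a common explanation. BP converges from arbitrary initial messages if the LP has a unique optimum which is integral, each variable lies in at most two factors, and the factors have an exchange property. Their iteration bound is $(w_{\max}/\rho+1)K$, where $w_{\max}$ is the largest absolute weight, $\rho$ is a normalized optimality gap, and $K$ depends on the constraints.

The ratio $w_{\max}/\rho$ can be exponential in the length of the input. For the standard GM of the assignment problem such a ratio is unavoidable. Holldack \cite{holldack} showed that the bound of Bayati, Shah and Sharma \cite{bss} is tight up to a factor of four, and Brunsch et al.\ \cite{bcmr} showed that the expected number of iterations under random weights can be infinite. However, the conditions of \cite{ps} leave much freedom in choosing the GM, and they were offered as a design principle. The applications in \cite{ps,blossom} use this freedom by duplicating variables and changing coordinates. The choice can affect the running time: on a GM with one variable for each perfect matching, BP needs one iteration. In this paper we ask whether a small GM can also avoid the dependence on the weights.

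\subsection{Contribution}

We give a negative answer for a broad class of formulations of the $n\times n$ assignment problem (Theorem \ref{thm:main}). A formulation may have $2^{\delta\sqrt n}$ variables and any factor graph, may represent a matching in many ways, and may depend on the range $W$ of the costs. Besides the conditions of \cite{ps}, we assume that its LP is integral, that an affine map with integer coefficients sends its feasible $0/1$ points onto the perfect matchings, and that every factor on more than $\delta n^{1/4}$ variables is a counting constraint. If the coefficients are polynomially bounded, then BP needs $W/\mathrm{poly}(n)$ iterations for some costs and some bounded initial messages. The same holds for bipartite matching, edge cover and network flow.

To our knowledge this is the first lower bound on the convergence time of BP that holds across such reformulations. The bounds of \cite{holldack,bcmr} fix the GM. On the other hand, they apply to the standard initial messages, while ours concerns worst-case initial messages, the setting of \cite{ps}. Lower bounds on the size of extended formulations \cite{yan,fp} do not address the question, since the assignment problem already has a formulation with $n^2$ variables that satisfies the conditions of \cite{ps}.

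The proof has two parts. First, we isolate a structure, called a trap, in which messages keep their initial bias for a long time. This extends the single-cycle examples of \cite{holldack,bcmr}, and uses the alternating path method of \cite{smw,ps}. Second, we show that every small formulation has a trap. If there is none, certain polynomial identities hold for all pairs of adjacent matchings. We prove that these identities then hold for all pairs in a large family of matchings, which need not be adjacent. A rank argument in the style of Graham and Pollak \cite{gp} and Alon \cite{alon} shows that such a family must be small. Large cliques in the graph of a polytope were used as obstacles to algorithms by Bondarenko \cite{bond}, and our family is a substitute for such a clique. We construct it using characters of the symmetric group, which Raz and Spieker \cite{rs} and Kane, Lovett and Rao \cite{klr} applied to related questions on pairs of matchings.

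\subsection{Organization}

Section \ref{sec:pre} recalls BP and the conditions of \cite{ps}. Section \ref{sec:main} states the lower bound, Section \ref{sec:app} applies it to four problems, and Section \ref{sec:proof} proves it.

\section{Preliminaries}\label{sec:pre}

\subsection{Graphical Model}

We consider GMs on $N$ binary variables of the form
\[
\Pr[x]\ \propto\ \prod_{i}e^{-w_ix_i}\prod_{\alpha\in F}\psi_\alpha(x_\alpha).
\]
Each factor $\alpha\in F$ is a nonempty set of variables, and $\psi_\alpha$ is the indicator function of $R_\alpha=\{z\in\{0,1\}^\alpha:A_\alpha z\ge b_\alpha\}$. The associated LP minimizes $w\cdot x$ over
\[
\mathcal P=\{x\in[0,1]^N: A_\alpha x_\alpha\ge b_\alpha\ \text{for all }\alpha\in F\}.
\]
We write $X=\mathcal P\cap\{0,1\}^N$, $F_i=\{\alpha\in F:i\in\alpha\}$ and $w_{\max}=\|w\|_\infty$. We call $\alpha$ a \emph{counting factor} if
\[
R_\alpha=\{z\in\{0,1\}^\alpha:\underline b_\alpha\le s_\alpha\cdot z\le\overline b_\alpha\}
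\]
for some $s_\alpha\in\{-1,1\}^\alpha$ and integers $\underline b_\alpha,\overline b_\alpha$. These are the factors of \cite[Lemma 3]{ps}. They include degree constraints and flow conservation constraints.

\subsection{Max-Product Belief Propagation}

We record each message by its log-ratio $\mu_{i\to\alpha}=\log(m_{i\to\alpha}(0)/m_{i\to\alpha}(1))$. Given real initial messages $\mu^0$, the updates are
\begin{align*}
\nu^t_{\alpha\to i}&=\min_{z\in R_\alpha:\,z_i=1}\ \sum_{j\in\alpha\setminus i}\mu^t_{j\to\alpha}z_j\ -\min_{z\in R_\alpha:\,z_i=0}\ \sum_{j\in\alpha\setminus i}\mu^t_{j\to\alpha}z_j,\\
\mu^{t+1}_{i\to\alpha}&=w_i+\sum_{\beta\in F_i\setminus\alpha}\nu^t_{\beta\to i}.
\end{align*}
An infinite message fixes the value of its variable. The estimate $\hat x^t_i$ is $0$, $1$ or undecided according as the belief $w_i+\sum_{\alpha\in F_i}\nu^t_{\alpha\to i}$ is positive, negative or zero. Park and Shin \cite[Theorem 1]{ps} show that $\hat x^t=x^*$ for all large $t$ under the following conditions.
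\begin{itemize}
\item[\emph{C1.}] The LP has a unique optimum $x^*$, and $x^*\in X$.
\item[\emph{C2.}] $|F_i|\le2$ for every variable $i$.
\item[\emph{C3.}] Whenever $z\in R_\alpha$ and $z_i\ne x^*_i$, there is a set $g\subset\alpha$ with $i\in g$ such that at most two $j\in g$ have $|F_j|=2$, and exchanging the coordinates in $g$ between $z$ and $x^*_\alpha$ gives two members of $R_\alpha$.
\end{itemize}

\section{Lower Bound on the Convergence Time of Belief Propagation}\label{sec:main}

\subsection{Formulations and the Main Result}

We identify a permutation $\sigma\in\Sn$ with its permutation matrix and with a perfect matching of $K_{n,n}$. Two permutations $\sigma,\tau$ are \emph{adjacent} if $\sigma^{-1}\tau$ has exactly one cycle of length greater than one. These pairs are the edges of the Birkhoff polytope. A \emph{basic set} $S$ consists of one permutation or of two adjacent permutations. Let $\chi_S\in\{0,1\}^{n\times n}$ indicate the union of the matchings in $S$. The only perfect matchings inside this union are the members of $S$.

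A set of solutions $\mathcal M\subset\{0,1\}^{n\times n}$ \emph{contains the assignment problem} if, for every basic set $S$, some cost matrix $c^S$ with entries in $\{-1,0,1,2\}$ is minimized over $\mathcal M$ exactly by the members of $S$. For $\mathcal M=\Sn$ one can take $c^S=\mathbf 1-\chi_S$.

A \emph{formulation} of $\mathcal M$ with parameters $(N,L,a)$, where $L\ge1$ and $a\ge2$, consists of factors on $N$ variables and an affine map $\pi(x)=\Pi x+\pi_0$ with the following properties.
\begin{itemize}
\item[\emph{F1.}] Every vertex of $\mathcal P$ is integral.
\item[\emph{F2.}] Condition \emph{C2} holds, and Condition \emph{C3} holds for every $x^*\in X$.
\item[\emph{F3.}] $\pi(X)=\mathcal M$, and the entries of $\Pi$ are integers of absolute value at most $L$.
\item[\emph{F4.}] Every factor on more than $a$ variables is a counting factor.
\end{itemize}
To minimize a cost $c$ over $\mathcal M$, one runs BP with weights $w=\Pi^{\top}c+\xi$, where $\xi$ is a small noise that breaks ties. Properties \emph{F1} and \emph{F2} say exactly that \emph{C1--C3} hold for every $c$ and almost every small $\xi$. For necessity, take $c=0$ and note that every vertex is the unique optimum for an open cone of noises.

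\begin{theorem}\label{thm:main}
There is a constant $\delta>0$ such that the following holds for all large $n$. Suppose that $\mathcal M$ contains the assignment problem, and take any formulation of $\mathcal M$ with
\[
NL\le2^{\delta\sqrt n}\qquad\text{and}\qquad a\le\delta n^{1/4}.
\]
For every integer $W>10aL$ there are an integer cost matrix $c$, a variable $i$ and two choices of initial messages with these properties.
\begin{itemize}
\item[(a)] $\|c\|_\infty\le2W+1$, and $c$ has a unique minimizer in $\mathcal M$.
\item[(b)] For every $\xi\in[-1,1]^N$, BP with weights $w=\Pi^\top c+\xi$ gives $\hat x^t_i=0$ from the first choice and $\hat x^t_i=1$ from the second, for all $1\le t<W/(10aL)$.
\item[(c)] All the initial messages have absolute value at most $12Na\,w_{\max}$.
\end{itemize}
\end{theorem}

Whichever optimum $x^*$ the noise selects, one of the two runs disagrees with it throughout the stated range. Taking $W=2^n$ gives the following.

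\begin{corollary}
Suppose that $N$ and $L$ are polynomial in $n$ and $a\le\delta n^{1/4}$. Then on any formulation of the assignment problem, BP with worst-case initial messages needs $2^{\Omega(n)}$ iterations for some costs with $O(n)$ bits.
\end{corollary}

\subsection{Remarks on Theorem \ref{thm:main}}

Some bound on $N$ is necessary. Take one variable $x_\sigma$ for each permutation, the single factor $\sum_\sigma x_\sigma=1$, and $\pi(x)=\sum_\sigma x_\sigma\sigma$. This is a formulation with parameters $(n!,1,2)$, and BP is correct after one iteration from any initial messages whenever the optimum is unique.

The theorem can be compared with the bound of \cite{ps}, in which $\rho=\inf_{x\in\mathcal P\setminus x^*}w\cdot(x-x^*)/\|x-x^*\|_1$. If $\pi$ is injective on $X$, no noise is needed. Then $\rho\ge1/N$ and $w_{\max}\le3n^2LW$, so BP needs $\Omega\big((w_{\max}/\rho)/(an^2NL^2)\big)$ iterations. For the standard formulation with the standard initial messages, $O(nW)$ iterations suffice \cite{bss}.

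The theorem has three limitations beyond \emph{F4}. First, it does not cover the standard initial messages $\mu^0=0$. Second, convergence means $\hat x^t=x^*$, as in \cite{ps}, and the variable $i$ may be an auxiliary one. Third, \emph{F3} requires every feasible $0/1$ point to represent a solution. This allows parallel copies of edges as in \cite[Section 4.8]{ps}. It excludes scaled formulations, such as the one with doubled degrees in \cite[Section 4.2]{ps}.

\section{Applications of Theorem \ref{thm:main}}\label{sec:app}

In each example the graph is $K_{n,n}$ with $n$ large, and formulations satisfy the size bounds of Theorem \ref{thm:main}. We say that BP is \emph{slow} on a formulation if, for every $W>10aL$, it needs $\Omega(W/(aL))$ iterations for some nonnegative integer edge weights of size $O(W)$ and some initial messages bounded as in (c).

\subsection{Example I: Assignment and Minimum Cost Network Flow}

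Let $\mathcal M=\Sn$ and $c^S=\mathbf 1-\chi_S$. The costs produced by the proof then lie in $\{0,1,W\}$. If we direct all edges from left to right, with unit supplies, unit demands and positive integer capacities, then $\Sn$ is also the set of integral flows.

\begin{corollary}
BP is slow on every such formulation of the assignment problem, and hence of the minimum cost flow problem on this network.
\end{corollary}

\subsection{Example II: Maximum Weight Matching and Edge Cover}

Let $\mathcal M$ be the set of all matchings and $c^S=-\chi_S$. A matching has cost at least $-n$, with equality only for the members of $S$. Next let $\mathcal M$ be the set of edge covers and $c^S=2\cdot\mathbf 1-\chi_S$. An edge cover has cost at least $n$, again with equality only for the members of $S$. So both sets contain the assignment problem.

\begin{corollary}
BP is slow on every such formulation of maximum weight matching, and of minimum weight edge cover.
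\end{corollary}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first set up notation. Call a factor \emph{large} if it has more than $a$ variables, and \emph{small} otherwise. Attach a new one-variable factor with $R_\alpha=\{0,1\}$ to each variable that lies in no factor or whose only factor is large. The new factors always send $\nu=0$, so BP is unchanged. A variable is now \emph{shared} if it lies in two factors, and \emph{private} if it lies in one. All variables of a large factor are shared. By \emph{F1},
\begin{equation}\label{eq:hull}
\mathcal P=\conv X=\{x\in\R^N:x_\alpha\in\conv R_\alpha\text{ for all }\alpha\}.
\end{equation}

Write $z\oplus g$ for $z$ with the coordinates in $g$ flipped. A \emph{move} of $\alpha$ at $x\in X$ is a nonempty set $g\subset\alpha$ that has at most two shared variables and satisfies $x_\alpha\oplus g\in R_\alpha$. Its \emph{vector} is $(x_\alpha\oplus g)-x_\alpha$. Every move has at most $a$ variables. A move is \emph{terminal} if it has exactly one shared variable. We use the exchange property in the following form.
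\begin{itemize}
\item[(E)] If $x\in X$, $z\in R_\alpha$ and $z_j\neq x_j$, then there is a move $g\ni j$ of $\alpha$ at $x$ such that $z$ and $x$ differ on all of $g$, and $z\oplus g\in R_\alpha$.
\end{itemize}
For an original small factor this is \emph{C3}, and for a new factor it is trivial. For a large factor, take $g=\{j\}$ if flipping $z_j$ brings $s_\alpha\cdot z$ closer to $s_\alpha\cdot x_\alpha$. Otherwise some other coordinate $k$ with $z_k\ne x_k$ has the opposite effect on $s_\alpha\cdot z$, and $g=\{j,k\}$ works.

Let $S$ be a set of one or two permutations, not necessarily adjacent, and let $X_S=\{x\in X:\pi(x)\in S\}$. Let $G_\alpha(S)$ be the smallest face of $\conv R_\alpha$ containing $x_\alpha$ for all $x\in X_S$. A variable is \emph{$S$-free} if it is not constant on $X_S$. For a variable of $\alpha$, this is the same as being nonconstant on $G_\alpha(S)$. A move $g$ at $x\in X_S$ is \emph{$S$-tight} if $x_\alpha\oplus g\in G_\alpha(S)$. Such a move contains only $S$-free variables.
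\begin{itemize}
\item[(D)] If $x\in X_S$ and $z$ is a vertex of $G_\alpha(S)$, then $z-x_\alpha$ is the sum of the vectors of disjoint $S$-tight moves at $x$.
\end{itemize}
Indeed, repeated use of (E) splits $z-x_\alpha$ into disjoint moves $g_1,\dots,g_r$. If $r\ge1$, the average of the points $x_\alpha\oplus g_k$ is $x_\alpha+(z-x_\alpha)/r$. This lies in the face $G_\alpha(S)$, so each of the points does.

A \emph{trap} for $S$ is a nonempty set $\Gamma$ of $S$-free shared variables such that, for each $\alpha$, the parity of $\sum_{j\in\Gamma\cap\alpha}z_j$ is the same for all vertices $z$ of $G_\alpha(S)$. By (D), for any one $x\in X_S$, this parity condition is equivalent to the following: every $S$-tight move at $x$ that meets $\Gamma$ contains two variables of $\Gamma$.

The theorem follows from two lemmas.

\begin{lemma}\label{lem:slow}
Let $\Gamma$ be a trap for a basic set $S$, let $i\in\Gamma$ and $x\in X_S$, and put $v=\Pi^\top c^S$. For every $W>0$ there are initial messages of absolute value at most $6NaW\|v\|_\infty$ such that $\hat x^t_i=x_i$ whenever
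\[
\|w-Wv\|_\infty\le\eta\qquad\text{and}\qquad(2t+3)a\eta<W.
\]
\end{lemma}

\begin{lemma}\label{lem:trap}
Under the hypotheses of Theorem \ref{thm:main}, some basic set has a trap.
\end{lemma}

Let $S$ and $\Gamma$ be given by Lemma \ref{lem:trap}. If $S=\{\sigma\}$, put $c=Wc^S$. If $S=\{\sigma,\tau\}$, obtain $c$ from $Wc^S$ by adding $1$ on one edge of $\tau\setminus\sigma$. In both cases $\sigma$ is the unique minimizer, which gives (a). Take $i\in\Gamma$. Since $i$ is $S$-free, there are two points of $X_S$ with different values at $i$. Apply Lemma \ref{lem:slow} to both with $\eta=2L\ge L+1$. For $1\le t<W/(10aL)$ we have $(2t+3)a\eta\le10taL<W$, which gives (b). Finally, $v$ is a nonzero integer vector because $X_S\ne X$. Hence
\[
W\|v\|_\infty\le w_{\max}+2L\le w_{\max}+W\|v\|_\infty/2,
\]
which gives (c). This proves Theorem \ref{thm:main}.

\subsection{Proof of Lemma \ref{lem:slow}}

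Complementing a variable only negates its weight and its messages, so we may assume $x=0$. All messages then lie in $(-\infty,+\infty]$. Moves are taken at $x$, and $v(g)=\sum_{j\in g}v_j$. We first observe that
\begin{equation}\label{eq:bellman}
\nu^t_{\beta\to j}\ \ge\ \min_{g}\ \sum_{k\in g\setminus j}\mu^t_{k\to\beta},
\end{equation}
where $g$ ranges over the moves of $\beta$ containing $j$. If the left side is finite, let $z$ attain the first minimum in its definition, and take $g$ from (E). Then $z\oplus g$ is a candidate for the second minimum, and \eqref{eq:bellman} follows.

Define a weighted digraph with a sink $o$ and a node $(j,\beta)$ for each shared variable $j$ and each $\beta\in F_j$. Every move $g\ni j$ of $\beta$ gives one arc leaving $(j,\beta)$.
\begin{itemize}
\item If $g$ is terminal, the arc goes to $o$ and has weight $v(g)$.
\item If $g$ has a second shared variable $k$, with $F_k=\{\beta,\beta'\}$, the arc goes to $(k,\beta')$ and has weight $v(g\setminus k)$.
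\end{itemize}
Let $F_i=\{\alpha_1,\alpha_2\}$.

\begin{claim}\label{clm:walk}
Every closed walk has nonnegative weight. A walk from $(i,\alpha_1)$ to $o$ and a walk from $(i,\alpha_2)$ to $o$ have total weight at least $v_i+1$.
\end{claim}

\begin{proof}
In either case, let $d_\gamma$ be the sum of the vectors of the moves used at the factor $\gamma$, with multiplicity. These vectors agree on shared variables, so they define an integer vector $d\in\R^N$. The total weight is $v\cdot d$ in the first case and $v\cdot d+v_i$ in the second. For small $\varepsilon>0$, each $\varepsilon d_\gamma$ is a convex combination, with positive coefficients, of $0$ and the vectors of the moves used. So $\varepsilon d\in\mathcal P$ by \eqref{eq:hull}. Since $0$ minimizes $v$ over $\mathcal P$, we get $v\cdot d\ge0$.

Suppose that $v\cdot d=0$ in the second case. Then $\varepsilon d\in\conv X_S$, so $\varepsilon d_\gamma\in G_\gamma(S)$ and every move used is $S$-tight. The walks start at $i\in\Gamma$, and a tight move that meets $\Gamma$ has a second variable in $\Gamma$. So the walks never reach $o$, a contradiction. Hence $v\cdot d$ is a positive integer.
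\end{proof}

Put $\omega=\|v\|_\infty\ge1$. A simple path has at most $2N$ arcs, so by Claim \ref{clm:walk} every walk has weight at least $-2Na\omega$. Let $h(j,\beta)$ be the least weight of a possibly empty walk from $(j,\beta)$, where a walk that does not end at $o$ pays an additional $6Na\omega$. Then $|h|\le6Na\omega$. With $h(o)=0$, the value of $h$ at the tail of an arc is at most the weight of the arc plus the value at its head. Moreover,
\begin{equation}\label{eq:gap}
h(i,\alpha_1)+h(i,\alpha_2)-v_i\ge1.
\end{equation}
If both optimal walks end at $o$, this is Claim \ref{clm:walk}. Otherwise the left side is at least $6Na\omega-4Na\omega-\omega\ge1$.

Set $\mu^0_{j\to\alpha}=Wh(j,\beta)$ when $F_j=\{\alpha,\beta\}$, and $\mu^0_{j\to\alpha}=Wv_j$ when $j$ is private. The message of a private variable is always at least $Wv_j-\eta$. A move has at most $a$ variables, so \eqref{eq:bellman} and induction on $t$ give
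\[
\mu^t_{j\to\alpha}\ge Wh(j,\beta)-ta\eta\qquad\text{whenever }F_j=\{\alpha,\beta\}.
\]
The belief of $i$ at iteration $t$ equals $\mu^{t+1}_{i\to\alpha_1}+\mu^{t+1}_{i\to\alpha_2}-w_i$. By \eqref{eq:gap} it is at least $W-(2t+3)a\eta>0$. Thus $\hat x^t_i=0=x_i$, which proves Lemma \ref{lem:slow}.

\subsection{Proof of Lemma \ref{lem:trap}}

We say that a function $\Psi$ on $\Sn\times\Sn$ has \emph{complexity} at most $R$ if
\[
\Psi(\sigma,\tau)=\sum_{r=1}^R f_r(\sigma)f'_r(\tau)\qquad\text{with }|f_r|,|f'_r|\le1 .
\]
Complexity is subadditive and submultiplicative, and it bounds the rank of $\Psi$ as a matrix. The following lemma is proved in Section \ref{sec:clique}.

\begin{lemma}\label{lem:clique}
Let $n$ be large and $\ell=\lfloor\sqrt n/2\rfloor$. Let $\Psi$ take nonnegative integer values, have complexity at most $R$, where $R\ge 1$, and vanish on all adjacent pairs. If $6Rs^2<e^{\ell/8}$, then there is a family of $s$ permutations such that $\Psi(\sigma,\tau)=0$ for all distinct $\sigma,\tau$ in the family.
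\end{lemma}

Assume for a contradiction that no basic set has a trap. We derive three statements about adjacent pairs, show that they have low complexity, and show that they cannot hold on a large family.

Let $V_\alpha(S)\subset\R^\alpha$ be the linear space parallel to $G_\alpha(S)$, and let $V(S)=\bigoplus_\alpha V_\alpha(S)$. We omit braces, writing $V(\sigma)$, $V(\sigma,\tau)$ and so on. Order the two factors of each shared variable. For $d=(d_\alpha)\in\bigoplus_\alpha\R^\alpha$, let $\bar d\in\R^N$ record the value of each variable in its first or only factor. For shared $j$, let $(\partial d)_j$ be its value in the first factor minus its value in the second. Put $\Lambda(d)=\Pi\bar d$.

\begin{claim}\label{clm:lin}
If $S$ is basic, $d\in V(S)$ and $\partial d=0$, then $\bar d$ is a linear combination of differences of points of $X_S$. In particular, $\Lambda(d)=0$ if $S=\{\sigma\}$, and $\Lambda(d)$ is a multiple of $\tau-\sigma$ if $S=\{\sigma,\tau\}$.
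\end{claim}

\begin{proof}
Let $y$ be the average of $X_S$. Each $y_\alpha$ lies in the relative interior of $G_\alpha(S)$. So $y\pm\varepsilon\bar d\in\mathcal P$ for small $\varepsilon$, by \eqref{eq:hull}. Since $\conv X_S$ is a face of $\mathcal P$ containing $y$, it contains both points.
\end{proof}

Fix $x^\sigma\in X_\sigma$ for each $\sigma$. Join two $\sigma$-free shared variables if some $\sigma$-tight move at $x^\sigma$ contains both. Every component of this graph meets a terminal $\sigma$-tight move, since otherwise it would be a trap. So each $\sigma$-free shared variable $j$ starts a chain of at most $N$ tight moves whose last move is terminal. A signed sum of their vectors gives
\[
u^\sigma_j\in V(\sigma)\qquad\text{with}\qquad\partial u^\sigma_j=e_j .
\]
Put $q_j(\sigma)=\Lambda(u^\sigma_j)$, and put $q_j(\sigma)=0$ if $j$ is not $\sigma$-free. The entries of $q_j(\sigma)$ are integers of absolute value at most $NaL$.

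The following definitions apply to every pair $\sigma,\tau$.
\begin{itemize}
\item $q_j(\sigma,\tau)$ is $q_j(\sigma)$ if $j$ is $\sigma$-free, and $q_j(\tau)$ otherwise.
\item $D=D(\sigma,\tau)$ is the set of shared variables that are constant on $X_\sigma$ and on $X_\tau$, with different values. Every other $\{\sigma,\tau\}$-free shared variable is $\sigma$-free or $\tau$-free.
\item A pair $(j,\alpha)$ with $j\in D\cap\alpha$ is an \emph{end} if some vector of $V_\alpha(\sigma,\tau)$ is nonzero at $j$ and zero at all other variables of $D$. Let $M(\sigma,\tau)$ be the number of ends.
\end{itemize}
Let $\mathcal D$ be the set of vectors in $\bigoplus_\alpha\R^\alpha$ that have entries $0,\pm1$, are supported on one factor, and are nonzero on at most two shared variables. It contains the vector of every move.

\begin{claim}\label{clm:id}
The following hold for every adjacent pair $\sigma,\tau$.
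\begin{itemize}
\item[I1.] If a shared variable $j$ is both $\sigma$-free and $\tau$-free, then $q_j(\tau)-q_j(\sigma)$ is a multiple of $\tau-\sigma$.
\item[I2.] If $d\in\mathcal D\cap V(\sigma,\tau)$ vanishes on $D$, then $\Lambda(d)-\sum_j(\partial d)_j\,q_j(\sigma,\tau)$ is a multiple of $\tau-\sigma$.
\item[I3.] If $D\ne\emptyset$, then $M(\sigma,\tau)\in\{1,2\}$.
\end{itemize}
\end{claim}

\begin{proof}
The space $V(\sigma,\tau)$ contains $V(\sigma)$ and $V(\tau)$. For \emph{I1}, apply Claim \ref{clm:lin} to $u^\tau_j-u^\sigma_j$. For a $\{\sigma,\tau\}$-free shared variable $j\notin D$, let $u_j=u^\sigma_j$ if $j$ is $\sigma$-free, and $u_j=u^\tau_j$ otherwise. Given $d\in V(\sigma,\tau)$, put
\[
d'=d-\sum_{j\notin D}(\partial d)_j\,u_j\in V(\sigma,\tau).
\]
Then $\partial d'$ vanishes outside $D$. Also $d'$ agrees with $d$ on the variables of $D$, because each $u_j$ vanishes there. For \emph{I2} we have $\partial d'=0$, and Claim \ref{clm:lin} applies.

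For \emph{I3}, suppose first that there is no end. Then every $\{\sigma,\tau\}$-tight move that meets $D$ contains two variables of $D$, so $D$ is a trap. Hence $M\ge1$.

Now let $U$ be the projection of $V(\sigma,\tau)$ onto the $2|D|$ coordinates $(j,\alpha)$ with $j\in D\cap\alpha$. Suppose that the projection of $d$ has equal values in the two factors of every $j\in D$. Then $\partial d'=0$, so by Claim \ref{clm:lin} these values form a multiple of $(x^\tau-x^\sigma)_D$. Thus $|D|$ linear equations reduce $U$ to dimension at most one, and $\dim U\le|D|+1$.

On the other hand, $U$ contains the unit vector of every end. Applying (D) to $x^\tau_\alpha-x^\sigma_\alpha$ for each $\alpha$ shows that $U$ also contains vectors whose supports are disjoint, have size at most two, and cover all $2|D|$ coordinates. Hence $\dim U\ge M+(2|D|-M)/2=|D|+M/2$. This gives $M\le2$.
\end{proof}

Put $B=nNL\,2^{a^2}$. There are at most $2N$ factors, so $|\mathcal D|\le B^{O(1)}$. Here and below the implied constants are absolute. Call an integer-valued function of $(\sigma,\tau)$ \emph{simple} if its complexity is $B^{O(1)}$.

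\begin{claim}\label{clm:simple}
The function $M$ is simple. There is a simple function $\Psi\ge0$ that vanishes on a pair $\sigma\ne\tau$ if and only if I1--I3 hold for that pair.
\end{claim}

\begin{proof}
An integer function of only one argument is simple if it is bounded by $B^{O(1)}$. Sums of $B^{O(1)}$ simple functions and products of $O(1)$ simple functions are simple. So $|D|$, the entries of $q_j(\sigma,\tau)$, and the indicators of ``$j\in D$'' and ``$j$ is $\{\sigma,\tau\}$-free'' are simple. We check next that, for $d\in\mathcal D$ supported on $\alpha$, the indicators of ``$d\in V(\sigma,\tau)$'' and ``$(j,\alpha)$ is an end'' are simple.

If $\alpha$ is small, both are determined by the two faces $G_\alpha(\sigma)$ and $G_\alpha(\tau)$. A face is determined by at most $a+1$ of its vertices, so there are at most $2^{a(a+1)}$ faces. Summing over pairs of faces shows that the indicators are simple.

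If $\alpha$ is large, then $\conv R_\alpha=\{z\in[0,1]^\alpha:\underline b_\alpha\le s_\alpha\cdot z\le\overline b_\alpha\}$. Say that $\alpha$ is \emph{binding} if one of these two bounds on $s_\alpha\cdot z$ holds with equality on all of $X_\sigma\cup X_\tau$. This condition has a simple indicator. The space $V_\alpha(\sigma,\tau)$ consists of the vectors supported on $\{\sigma,\tau\}$-free variables, subject to $s_\alpha\cdot d_\alpha=0$ if $\alpha$ is binding. Since $d$ involves at most two variables, the first indicator is simple. For $j\in D\cap\alpha$, the pair $(j,\alpha)$ is an end unless $\alpha$ is binding, has no $\sigma$-free variable, and has no $\tau$-free variable. So the second indicator is simple too, and hence so is $M$.

An integer matrix $y$ is a multiple of $\tau-\sigma\neq0$ exactly when the nonnegative integer
\[
\|y\|_2^2\,\|\tau-\sigma\|_2^2-\big(y\cdot(\tau-\sigma)\big)^2
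\]
is zero, where matrices are viewed as vectors. For each instance of \emph{I1} and \emph{I2}, multiply this expression by the indicator of the hypothesis. Let $\Psi$ be the sum of all these products and of $|D|(M-1)^2(M-2)^2$.
\end{proof}

\begin{claim}\label{clm:small}
If I1--I3 hold for all distinct $\sigma,\tau$ in a family $\mathcal A$, then $|\mathcal A|\le B^{O(1)}$.
\end{claim}

\begin{proof}
We use twice that a line contains at most two $0/1$ points.

Fix a shared variable $j$, and consider the members of $\mathcal A$ for which $j$ is free. By \emph{I1}, any two of them satisfy $q_j(\tau)-q_j(\sigma)=\theta(\tau-\sigma)$ for a scalar $\theta$. Three members are not collinear, so summing around their triangle shows that the three scalars are equal. Hence there are a matrix $r_j$ and a scalar $\theta_j$ such that
\[
q_j(\sigma)=r_j+\theta_j\sigma\qquad\text{whenever }\sigma\in\mathcal A\text{ and $j$ is $\sigma$-free}.
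\]
For $d\in\mathcal D$ define
\[
\kappa_d=\Lambda(d)-\sum_j(\partial d)_j\,r_j,\qquad t_d=\sum_j(\partial d)_j\,\theta_j .
\]
If $\sigma\in\mathcal A$ and $d\in V(\sigma)$, then Claim \ref{clm:lin}, applied to $d-\sum_j(\partial d)_ju^\sigma_j$, gives $\kappa_d=t_d\sigma$. Delete from $\mathcal A$ every member of the form $\kappa_d/t_d$ with $t_d\ne0$. This deletes at most $|\mathcal D|$ members. For each remaining $\sigma$, the vector $d$ of every $\sigma$-tight move has $t_d=0$. For a terminal move with shared variable $j$ this says $\theta_j=0$. For a move with shared variables $j,k$ it says $\theta_j=\pm\theta_k$. Following the chains that define $u^\sigma_j$, we get $\theta_j=0$, and so $q_j(\sigma)=r_j$, for every $\sigma$-free shared $j$.

Now let $\sigma\ne\tau$ be remaining members with $D(\sigma,\tau)=\emptyset$. By (D), the vector $(x^\tau_\alpha-x^\sigma_\alpha)_\alpha$ is a sum of vectors $d\in\mathcal D\cap V(\sigma,\tau)$. Its image under $\partial$ is zero, and its image under $\Lambda$ is $\tau-\sigma$. So the corresponding matrices $\kappa_d$ sum to $\tau-\sigma$. By \emph{I2} each of them is a multiple of $\tau-\sigma$, and at least one is nonzero. Thus $\tau$ lies on one of at most $|\mathcal D|$ fixed lines through $\sigma$, and each $\sigma$ has at most $|\mathcal D|$ such partners $\tau$.

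We can therefore choose at least $(|\mathcal A|-|\mathcal D|)/(|\mathcal D|+1)$ members such that $D\ne\emptyset$ for every two of them. On these members the matrix $(M-1)(M-2)$ vanishes off the diagonal, by \emph{I3}. It equals $2$ on the diagonal, where $M=0$. So it has full rank. By Claim \ref{clm:simple} its rank is $B^{O(1)}$, and the claim follows.
\end{proof}

By Claim \ref{clm:id}, the function $\Psi$ of Claim \ref{clm:simple} vanishes on adjacent pairs. Lemma \ref{lem:clique} and Claim \ref{clm:small} now give $e^{\ell/8}\le B^{O(1)}$. But $B\le n2^{(\delta+\delta^2)\sqrt n}$. This is a contradiction when $\delta$ is a small enough constant and $n$ is large, which proves Lemma \ref{lem:trap}.

\subsection{Proof of Lemma \ref{lem:clique}}\label{sec:clique}

We use standard facts about the symmetric group, for which see \cite{sagan}. For a partition $\lambda$ of $m$, let $\chi^\lambda$ be the irreducible character, let $\lambda'$ be the transposed partition, and let $f^\lambda=\chi^\lambda(\mathrm{id})$ be the number of standard tableaux of shape $\lambda$. Assume $\ell\ge512$, and fix a prime $p$ with $2\ell\le p\le4\ell$. Then $\ell p\le n$.

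\begin{claim}\label{clm:char}
Let $k$ be odd with $\ell/2\le k\le\ell$, and put $m=kp$. Let $g\in\mathfrak S_m$ have $k$ cycles of length $p$, and let $g'$ be an $m$-cycle. Then $|\chi^\lambda(g)-\chi^\lambda(g')|\le2^{-\ell}f^\lambda$ for every $\lambda$.
\end{claim}

\begin{proof}
Suppose first that $\lambda_1>m-p$. By Young's rule, $\chi^\lambda$ is a linear combination of the permutation characters on tabloids of shapes $\zeta$ with $\zeta_1\ge\lambda_1$. Neither $g$ nor $g'$ has a nonempty invariant set of size less than $p$. So neither fixes a tabloid of such a shape, unless $\zeta=(m)$. Hence $\chi^\lambda(g)=\chi^\lambda(g')$. The same holds if $\lambda'_1>m-p$, because $\chi^{\lambda'}=\operatorname{sgn}\cdot\chi^\lambda$ and both permutations are even.

In the remaining case we show that $f^\lambda\ge(k/4)^p$. By transposing, assume $\lambda_1\ge\lambda_1'$.

If $\lambda_1\ge m/4$, take a subdiagram consisting of the first row and $p$ cells below it. Fill the first $p$ cells of the first row. The rest of that row and the $p$ lower cells can then be filled in any interleaving of two fixed orders. So $f^\lambda\ge\binom{\lambda_1}{p}\ge(k/4)^p$.

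If $\lambda_1<m/4$, the diagram has at most $m/2$ antidiagonals. Fill them one after another, in any order within each. Since $r!\ge2^{r-1}$, this gives $f^\lambda\ge2^{m/2}\ge(k/4)^p$.

Thus $f^\lambda\ge(\ell/8)^{2\ell}$. By column orthogonality, a character value is bounded in absolute value by the square root of the order of the centralizer. These orders are $p^kk!$ and $m$, and both are at most $m^k\le(2\ell)^{2\ell}$. Therefore
\[
|\chi^\lambda(g)-\chi^\lambda(g')|/f^\lambda\le2(128/\ell)^\ell\le2^{-\ell}.\qedhere
\]
\end{proof}

Choose a uniformly random $\sigma_0\in\Sn$ and, independently, uniformly random disjoint $p$-cycles $\gamma_1,\dots,\gamma_\ell$. For $z\in\{0,1,2,3\}^\ell$ put
\[
\sigma(z)=\sigma_0\gamma_1^{z_1}\cdots\gamma_\ell^{z_\ell}.
\]
These $4^\ell$ permutations are distinct. Let $z,z'$ be independent and uniform, let $k$ be their Hamming distance, and put $Y=\Psi(\sigma(z),\sigma(z'))$. Then
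\begin{equation}\label{eq:split}
\mathbb E[Y]=\mathbb E[(-1)^kY]+2\,\mathbb E[Y\,\mathbf 1_{k\text{ odd}}].
\end{equation}

As a matrix indexed by $(z,z')$, the function $(-1)^k$ is the $\ell$-th tensor power of the $4\times4$ matrix $2I-J$, where $J$ is the all-ones matrix. The eigenvalues of $2I-J$ are $\pm2$. So each of the $R$ product terms of $\Psi$ contributes at most $2^{-\ell}$ to the first expectation on the right of \eqref{eq:split}.

For the second expectation, Hoeffding's inequality gives $\Pr[k<\ell/2]\le e^{-\ell/8}$, and $Y\le R$ always. Now fix $z,z'$ with $k\ge\ell/2$ odd. The permutation $g=\sigma(z)^{-1}\sigma(z')$ is uniform among those whose nontrivial cycles are $k$ cycles of length $p$. The permutation $\sigma(z)$ is uniform and independent of $g$. Condition on the support $T$ of $g$ and on the coset $\sigma_1\mathfrak S_T$ containing $\sigma(z)$. The pair is then $(\sigma_1\varphi,\sigma_1\varphi g)$, where $\varphi$ is uniform in $\mathfrak S_T$ and $g$ is independent and uniform in its conjugacy class in $\mathfrak S_T$.

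If $g$ is replaced by a uniformly random $|T|$-cycle on $T$, the pair becomes adjacent and $\Psi$ vanishes. Averaging over the conjugacy class of $g$ acts on the $\lambda$-isotypic component of $L^2(\mathfrak S_T)$ as the scalar $\chi^\lambda(g)/f^\lambda$. By Claim \ref{clm:char}, the two averaging operators differ by at most $2^{-\ell}$ in operator norm. Applying this to each product term shows that the conditional expectation of $Y$ is at most $R2^{-\ell}$. Altogether,
\[
\mathbb E[Y]\le R\big(3\cdot2^{-\ell}+2e^{-\ell/8}\big)\le5Re^{-\ell/8}.
\]

Since $Y$ is a nonnegative integer, the probability that $Y\ne0$ or $z=z'$ is at most $6Re^{-\ell/8}$. Draw $s$ independent indices $z$, using the same $\sigma_0,\gamma_1,\dots,\gamma_\ell$. By the union bound over ordered pairs, with positive probability the $s$ permutations $\sigma(z)$ are distinct and $\Psi$ vanishes on every pair of distinct ones. This proves Lemma \ref{lem:clique}.

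\section{Conclusion}

The conditions of Park and Shin allow many GMs for the same problem. For the assignment problem, we showed that every formulation satisfying \emph{F1--F4} and the size bounds of Theorem \ref{thm:main} has a pseudo-polynomial convergence time under worst-case initialization. For fixed $a$ and $L$, the number of variables needed for a bound independent of the costs lies between $2^{\Omega(\sqrt n)}$ and $n!$. We leave open the exact growth of this number. We also do not know whether a similar lower bound holds for the standard initial messages, for scaled formulations, or for the shortest path problem.

\end{document}
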